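\documentclass[12pt]{article}
\usepackage[margin=24mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\cP}{\mathcal P}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\TV}{d_{\mathrm{TV}}}

\begin{document}
\title{Exponentially accurate $C(\alpha)$-type tests\\ and the limits of size correction in misspecified models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how accurate the level of a $C(\alpha)$-type test can be made in a possibly misspecified model, without loss of first-order power.

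For any criterion with a bounded score that is analytic in the parameter, and any analytic restriction, we construct a randomized statistic that is asymptotically equivalent to the LRC$_\alpha$ statistic of Dufour and Tuvaandorj. Its null distribution is within $Ce^{-cn}$ of the chi-square law in total variation. The bound is uniform over nonparametric classes of distributions and allows discrete data and boundary parameters. If the score has only $s>2$ derivatives, the error is of order $n^{1-s}(\log n)^{-s}$. Both rates are optimal: there are criteria for which no equivalent test does better, apart from the values of the constants.

The construction uses no Edgeworth expansion. It solves the estimating equations with complex random weights, which reverses the effect of sampling to all orders at once.
\end{abstract}

\section{Introduction}

Neyman (1959) designed $C(\alpha)$ tests for problems in which nuisance parameters cannot be removed exactly, and asked only that the level be correct in the limit. Dufour and Tuvaandorj (2025) give a likelihood ratio version, LRC$_\alpha$. Its chi-square limit survives misspecification and boundary parameters. They leave the improvement of its finite-sample accuracy to future work.

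We ask how far any such improvement can go. Define the \emph{level error} of a test as the largest absolute difference between its null rejection probability and the nominal level. Among tests that are asymptotically equivalent to the LRC$_\alpha$ test, the smallest level error that can be guaranteed is governed by the smoothness of the score and the restriction as functions of the parameter.

\begin{center}
\begin{tabular}{lcc}
\toprule
Smoothness & Chi-square test & One-sided test\\
\midrule
$s>2$ derivatives & $n^{1-s}(\log n)^{-s}$ & $n^{(1-s)/2}(\log n)^{-s/2}$\\
bounded and analytic & exponential in $n$ & exponential in $n$\\
\bottomrule
\end{tabular}
\end{center}

Theorem \ref{thm:upper} attains these rates with an explicit statistic. Theorem \ref{thm:lower} shows that they cannot be improved. Four features of the results are worth noting.

\begin{enumerate}[leftmargin=*]
\item Misspecification -- the bounds are uniform over nonparametric classes. No sufficient statistic, invariance or information matrix equality is used.
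\item Discrete data -- Cram\'er's condition is not needed. A misspecified probit model with binary regressors admits a test with exponentially small level error.
\item Parameter space -- it may be any compact set, and the parameter may lie on its boundary.
\item Scope of the lower bound -- it applies to every equivalent test, whether it is obtained by a bootstrap, an analytical correction or randomization.
\end{enumerate}

Existing general methods give polynomial accuracy. Bartlett correction gives errors of order $n^{-2}$, both in parametric models and for empirical likelihood (Lawley, 1956; DiCiccio, Hall and Romano, 1991). Repeated Edgeworth correction or bootstrap iteration reaches any fixed power of $n$ under Cram\'er's condition (Abramovitch and Singh, 1985; Beran, 1988; Hall and Martin, 1988). These are the closest earlier upper bounds. One cannot simply let the number of iterations grow, since even iterated bootstrap bias correction may diverge (Jiao and Han, 2020). Higher-order Neyman orthogonality likewise removes a fixed number of terms (Bonhomme, Jochmans and Weidner, 2024; Bonhomme, Jochmans, Newey and Weidner, 2026). Barber and Janson (2022) obtain approximately valid tests in correctly specified models by conditioning on an estimator.

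Exactly similar tests require special structure, typically algebraic (Wijsman, 1958; Linnik, 1968; McCormack, 2025) or convex (Zhang, Ramdas and Wang, 2024). Conservative procedures such as those of Romano and Wolf (2000) and Dufour (2006) bound the null rejection probability from above only. Worst-case coverage error is studied by Hall and Jing (1995) for a mean, and by Calonico, Cattaneo and Farrell (2022) for local polynomial intervals. We are not aware of an earlier exponential bound for general criteria, or of a matching lower bound in terms of smoothness.

Several ingredients come from elsewhere. Building a test as an unbiased estimator of a prescribed power function goes back to Wijsman and Linnik, and unbiased estimation of polynomial functionals to Halmos (1946). Stefanski (1989) removes Gaussian noise by adding imaginary Gaussian noise, and our weights are a distribution-free counterpart of his device. The product in \eqref{eq:product} is the one used by McLeish (1974). Nacu and Peres (2005) link analyticity to exponential rates in exact simulation, and Koltchinskii (2022) studies bias reduction for smooth functionals. The replacement of $n$ by $n\log n$ is familiar from the estimation of nonsmooth functionals (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011).

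Section \ref{sec:test} defines the statistic, and Section \ref{sec:mean} explains the rates heuristically in a special case. Section \ref{sec:valid} states the assumptions and the two theorems. Section \ref{sec:app} gives applications, and Section \ref{sec:concl} concludes. Proofs are in the appendix.

\paragraph*{Notation.} We write $|\cdot|$ for Euclidean and Frobenius norms, $\ii$ for the imaginary unit, and $\TV$ for total variation distance. A prime denotes transposition without conjugation. The set $\Theta^\delta$ is the open $\delta$-neighborhood of $\Theta$ in $\R^d$, and $(n)_k=n!/(n-k)!$. The $(1-\alpha)$-quantiles of $\chi^2_q$ and $N(0,1)$ are $\chi^2_{q,1-\alpha}$ and $z_{1-\alpha}$.

\section{A $C(\alpha)$-type test with complex weights}\label{sec:test}

Let $X_1,\dots,X_n$ be i.i.d.\ with law $P$. The criterion is $L_n(\theta)=n^{-1}\sum_j\ell(X_j,\theta)$, and the parameter space $\Theta\subset\R^d$ is compact. Put $g=\partial\ell/\partial\theta$ and
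\[
S_n(\theta)=\frac1n\sum_jg(X_j,\theta),\qquad H_n(\theta)=-\frac{\partial S_n(\theta)}{\partial\theta'},\qquad I_n(\theta)=\frac1n\sum_jg(X_j,\theta)g(X_j,\theta)'.
\]
The construction applies equally to an estimating function $g$ with values in $\R^d$ that is not a gradient. The pseudo-true value $\theta_P\in\Theta$ satisfies $E_Pg(X,\theta_P)=0$. We write $H_P$ and $I_P$ for the expectations of $H_n(\theta_P)$ and $I_n(\theta_P)$.

For a function $\psi$ with values in $\R^q$, $q\le d$, and Jacobian $\dot\psi$, and for $\psi_0\in\psi(\Theta)$, we test
\[
H_0:\ \psi(\theta_P)=\psi_0 .
\]
Let $\Sigma_P=\dot\psi(\theta_P)H_P^{-1}I_P(H_P^{-1})'\dot\psi(\theta_P)'$ be the sandwich matrix, and define
\[
G_n(P)=\sqrt n\,\Sigma_P^{-1/2}\dot\psi(\theta_P)H_P^{-1}S_n(\theta_P),\qquad
\mu_n(P)=\sqrt n\,\Sigma_P^{-1/2}\{\psi(\theta_P)-\psi_0\}.
\]
The proof of Theorem 4.1 of Dufour and Tuvaandorj (2025) shows that, under $H_0$ and with $\sqrt n$-consistent auxiliary estimators,
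\begin{equation}\label{eq:LRC}
\mathrm{LRC}_\alpha(\psi_0)=|G_n(P)|^2+o_P(1).
\end{equation}
The score-type $C(\alpha)$ statistic has the same expansion. We seek a statistic with this expansion whose null law is as close to $\chi^2_q$ as possible.

Fix a finite union $\mathcal O$ of open balls with $\Theta^{\delta/2}\subset\mathcal O\subset\Theta^\delta$, and let
\[
U=\{\theta\in\C^d:\ \mathrm{Re}\,\theta\in\mathcal O,\ |\mathrm{Im}\,\theta|<r\}.
\]
Suppose for now that $g(x,\cdot)$ and $\psi$ are holomorphic on $U$, and that $g(x,\cdot)$ and its first two derivatives are bounded there by a constant times $A(x)$. Section \ref{sec:valid} explains how to arrange this, and specifies $\delta$, $r$ and a nondegeneracy constant $\kappa$. The constants $\delta_0$, $\rho$ and $A_0$ below are fixed in the appendix.

\paragraph*{Step 1: a root.} Let $\hat\theta\in\Theta$ be an auxiliary estimator. Call the sample \emph{regular} if the following three conditions hold: $S_n$ has exactly one real zero $\check\theta$ within distance $\delta_0$ of $\hat\theta$; the singular values of $H_n(\check\theta)$, $I_n(\check\theta)$ and $\dot\psi(\check\theta)$ are at least $\kappa/4$; and $n^{-1}\sum_jA(X_j)^4\le A_0$. For a regular sample, let $\Sigma_n$ be the sample sandwich matrix at $\check\theta$, and put
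\[
R_n=\sqrt n\,\Sigma_n^{-1/2}\{\psi(\check\theta)-\psi_0\}.
\]

\paragraph*{Step 2: complex weights.} Draw independent angles $u_1,\dots,u_n$ with density $(1+\cos u)/(2\pi)$ on $(-\pi,\pi]$, and an independent $\Gamma\sim\mathrm{Gamma}(n+1,1)$. Put $w_j=2e^{\ii u_j}$. If $E^*$ denotes expectation over these draws, then
\begin{equation}\label{eq:weights}
E^*w_j=1,\qquad E^*w_j^k=0\quad(k\ge2),\qquad E^*\Gamma^{-k}=1/(n)_k\quad(k\le n).
\end{equation}
Give observation $j$ the weight
\[
\frac1n+\frac{w_j-\bar w}{\Gamma},\qquad \bar w=\frac1n\sum_jw_j,
\]
and let $S^*,H^*,I^*$ be the weighted versions of $S_n,H_n,I_n$. Let $\cG$ be the event
\[
\sup_U\big(|S^*-S_n|+|H^*-H_n|+|I^*-I_n|\big)\le\rho/4 .
\]
On $\cG$, the function $S^*$ has a unique complex zero near $\check\theta$ (Lemma \ref{lem:ift}). Let $R^*\in\C^q$ be the statistic $R_n$ recomputed at this zero with the new weights, using the principal matrix square root.

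\paragraph*{Step 3: Fourier inversion.} Put $T=(\log n)^{1/4}$ and $k_T(t)=\prod_{l=1}^q(1-|t_l|/T)_+$. This is the characteristic function of the Fej\'er density $K_T$, which concentrates at zero as $T\to\infty$. Define
\begin{equation}\label{eq:pn}
p_n(z)=\mathrm{Re}\ \frac1{(2\pi)^q}\int k_T(t)\,e^{-\ii t'z-|t|^2/2}\,E^*\big[e^{\ii t'R^*}\one_{\cG}\big]\,dt .
\end{equation}

\paragraph*{Step 4: a draw.} Let $\mathbb B=\{z\in\R^q:|z|\le T\}$ and $\nu=n^{-1/6}$. For a function $p$, let $\Pi[p]$ be the signed measure of total mass one on $\mathbb B\cup\{\infty\}$ whose density on $\mathbb B$ is
\[
(1-2\nu)p+\nu/\mathrm{vol}(\mathbb B).
\]
Set $p_n=0$ if the sample is not regular or if $\Pi[p_n]$ is not a probability measure. By Lemma \ref{lem:pos}, the second case cannot occur for large $n$. Draw $Y\sim\Pi[p_n]$.

\paragraph*{Step 5: the chi-square scale.} Let $h_n$ be the convolution of $K_T$ with the standard normal density on $\R^q$. Apply to $|Y|$ the probability integral transform of the known law $\Pi[h_n]$, randomizing at the atom $\infty$, and then apply the $\chi^2_q$ quantile function. Call the result $Q_n$. The test rejects if
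\[
Q_n>\chi^2_{q,1-\alpha}.
\]
For $q=1$, one-sided tests use $Z_n=\mathrm{sign}(Y)\sqrt{Q_n}$, with a fair random sign if $Y=\infty$.

\paragraph*{Comparison with the bootstrap.} An ordinary bootstrap adds a second layer of sampling noise in order to imitate the first. Here $E^*(w_j-1)=0$ and $E^*(w_j-1)^2=-1$, so the weights subtract sampling variance. By \eqref{eq:weights}, they also cancel all higher-order effects. For any polynomial functional of $P$ of degree at most $n$, averaging over the weights gives an exactly unbiased estimator (Lemma \ref{lem:bias}).

\section{Hypothesis on a normal mean}\label{sec:mean}

This section is heuristic and is not used in the proofs. Suppose that $\bar X$ is bivariate normal with mean $\theta$ and independent components of variance $1/n$, and that the hypothesis is $\theta_1=\gamma(\theta_2)$. A test has constant level if its power is a prescribed function of $\sqrt n\{\theta_1-\gamma(\theta_2)\}$. Finding such a test amounts to estimating that function without bias by a statistic with values in $[0,1]$.

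The unbiased estimator of $e^{\ii\lambda\theta_2}$ has modulus $e^{\lambda^2/2n}$. A Fourier component of $\gamma$ with frequency $\lambda$ and amplitude $\omega(\lambda)$ can therefore be corrected for only while $\sqrt n\,\omega(\lambda)e^{\lambda^2/2n}$ stays small. If $\omega(\lambda)=\lambda^{-s}$, this fails when $\lambda$ reaches the order $\sqrt{n\log n}$. If $\omega(\lambda)=e^{-c\lambda}$, it fails when $\lambda$ reaches the order $n$.

The uncorrected components shift the statistic by about $\sqrt n\,\omega(\lambda)$. The level of a one-sided test changes by this amount, and that of a two-sided test by its square. These are the rates in the table.

\section{Asymptotic validity and optimality}\label{sec:valid}

Let $\cP$ be a class of laws, and let $\cP_0=\{P\in\cP:\psi(\theta_P)=\psi_0\}$.

\begin{assumption}[Nondegeneracy]\label{as:reg}
There is $\kappa>0$ such that, for every $P\in\cP$, we have $\theta_P\in\Theta$ and $E_Pg(X,\theta_P)=0$, and the singular values of $H_P$, $I_P$ and $\dot\psi(\theta_P)$ are at least $\kappa$.
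\end{assumption}

Let $\Delta_k$, $k\ge0$, be the Littlewood--Paley operators on $\R^d$. Each is a convolution with a real kernel whose Fourier transform is supported in the ball of radius $2^{k+1}$. The H\"older--Zygmund space $\mathcal C^s$ consists of the functions $v=\sum_k\Delta_kv$ with finite norm $\sup_k2^{ks}\|\Delta_kv\|_\infty$. For noninteger $s$ it is the usual H\"older space. For integer $s$ it contains all bounded functions with $s$ bounded derivatives.

\begin{assumption}[Smoothness]\label{as:smooth}
The function $g$ is measurable. For some $\delta\in(0,1]$ and some measurable $A\ge1$, one of the following holds.
\begin{enumerate}[label=(\alph*)]
\item The functions $g(x,\cdot)$ and $\psi$ extend holomorphically to the $3\delta$-neighborhood of $\Theta$ in $\C^d$. There, $\psi$ is bounded and $|g(x,\cdot)|\le A(x)$. The function $A$ is bounded.
\item The same holds, with boundedness of $A$ replaced by $\sup_{\cP}E_P\exp\{A(X)^a\}<\infty$ for some $a>0$.
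\item For some $s>2$, the functions $g(x,\cdot)$ and $\psi$ extend from $\Theta^\delta$ to elements of $\mathcal C^s$, measurably in $x$, with $\|g(x,\cdot)\|_{\mathcal C^s}\le A(x)$. Moreover, $\sup_{\cP}E_PA(X)^p<\infty$ for some $p>2s+1$.
\end{enumerate}
\end{assumption}

In the three cases define, respectively,
\begin{equation}\label{eq:en}
e_n=e^{-cn},\qquad e_n=\exp\{-cn^{a/(a+4)}\},\qquad e_n=n^{1-s}(\log n)^{-s}.
\end{equation}
Here $c>0$ may differ from one statement to the next.

\begin{assumption}[Auxiliary estimator]\label{as:est}
For every $\varepsilon>0$, $\sup_{\cP}P(|\hat\theta-\theta_P|>\varepsilon)=O(e_n/n)$.
\end{assumption}

The estimator $\hat\theta$ serves only to select the right root. Remark \ref{rem}(1) gives a sufficient condition for Assumption \ref{as:est}.

The width $r$ is chosen as follows. In case (a), it is a constant with $r\le\min(\delta,1/\sup A^2)$. In case (b), $r=n^{-2/(a+4)}$. In case (c), for a large constant $M$,
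\[
\lambda=\frac{\sqrt{n\log n}}M,\qquad r=\frac{(s-2)\log\lambda}{4\lambda}.
\]
Let $\mathcal S$ be the identity in cases (a) and (b), and $\mathcal S=\sum_{2^k\le\lambda}\Delta_k$ in case (c). We compute $Q_n$ and $Z_n$ as in Section \ref{sec:test}, with $g,\psi,A$ replaced by
\begin{equation}\label{eq:bar}
\bar g(x,\cdot)=\one\{A(x)^2\le1/r\}\,\mathcal Sg(x,\cdot),\qquad\bar\psi=\mathcal S\psi,\qquad\bar A=A\,\one\{A^2\le1/r\}.
\end{equation}
In case (a) this changes nothing. For the finitely many $n$ with $r\notin(0,\delta]$, the statistics may be defined arbitrarily.

\begin{theorem}[Accuracy and power]\label{thm:upper}
Let Assumptions \ref{as:reg}--\ref{as:est} hold.
\begin{enumerate}[label=(\roman*)]
\item There is a constant $C$ such that, for all $n\ge3$ and all $\psi_0\in\psi(\Theta)$,
\[
\sup_{P\in\cP_0}\TV\big(\mathrm{law}_P(Q_n),\chi^2_q\big)\le Ce_n .
\]
If $q=1$, then also $\sup_{P\in\cP_0}\TV(\mathrm{law}_P(Z_n),N(0,1))\le C\sqrt{e_n}$.
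\item Along every sequence $P_n\in\cP$ with $\mu_n(P_n)$ bounded,
\[
Q_n=|G_n(P_n)+\mu_n(P_n)|^2+o_{P_n}(1).
\]
If $q=1$, then also $Z_n=G_n(P_n)+\mu_n(P_n)+o_{P_n}(1)$.
\item Along every sequence $P_n\in\cP$ with $|\mu_n(P_n)|\to\infty$, we have $Q_n\to\infty$ in probability.
\end{enumerate}
\end{theorem}

By \eqref{eq:LRC} and part (ii), $Q_n-\mathrm{LRC}_\alpha(\psi_0)\to0$ in probability under the null and under contiguous alternatives.

For the lower bound, consider testing the equality of two circular location parameters. Let $X=(X^{(1)},X^{(2)})\in(-\pi,\pi]^2$, $\Theta=[-3,3]^2$, $\psi(\theta)=\theta_2-\theta_1$ and $\psi_0=0$. The criterion is
\[
\ell(x,\theta)=\Omega(x^{(1)}-\theta_1)+\Omega(x^{(2)}-\theta_2),\qquad\Omega(u)=\sum_{k\ge1}\frac{\omega_k}k\cos ku .
\]
We use two choices of coefficients.
\begin{enumerate}
\item[(A)] $\omega_k=2^{1-k}$. Then $\Omega(u)=-\log(5/4-\cos u)$ is a wrapped Cauchy log-likelihood, and Assumption \ref{as:smooth}(a) holds.
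\item[(C)] $\omega_k=k^{-s}$ for $k=1,2,4,8,\dots$, and $\omega_k=0$ otherwise, where $s>2$. Then Assumption \ref{as:smooth}(c) holds with $A$ bounded.
\end{enumerate}
Let $\cP$ consist of all laws that satisfy Assumption \ref{as:reg} and
\[
E_P\{\ell(X,\theta_P)-\ell(X,\theta)\}\ge\kappa|\theta-\theta_P|^2\qquad(\theta\in\Theta),
\]
for a sufficiently small fixed $\kappa>0$. By Remark \ref{rem}(1), Theorem \ref{thm:upper} applies to this class.

\begin{theorem}[The rates cannot be improved]\label{thm:lower}
In this problem, fix $\alpha\in(0,1)$. Let $\phi_n$ be any sequence of possibly randomized tests such that
\begin{equation}\label{eq:equiv}
\sup_{P\in\cP_0}E_P\big|\phi_n-\one\{G_n(P)^2>\chi^2_{1,1-\alpha}\}\big|\to0 .
\end{equation}
Then, for some $c>0$ and all large $n$,
\[
\sup_{P\in\cP_0}|E_P\phi_n-\alpha|\ \ge\ c\,\underline e_n,\qquad
\underline e_n=\begin{cases}n\,64^{-n}&\text{in case (A)},\\ n^{1-s}(\log n)^{-s}&\text{in case (C)}.\end{cases}
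\]
If \eqref{eq:equiv} holds with the indicator $\one\{G_n(P)>z_{1-\alpha}\}$ instead, the lower bound is $c\sqrt{\underline e_n}$.
\end{theorem}

\begin{remark}\label{rem}~
\begin{enumerate}[label=(\arabic*),leftmargin=*]
\item Suppose that $\ell(x,\cdot)$ is Lipschitz on $\Theta$ with constant $CA(x)$, and that the maximum of the population criterion over $\Theta$ is well separated at $\theta_P$, uniformly in $P$. Then the maximizer over $\Theta$ of $\sum_j\ell(X_j,\theta)\one\{A(X_j)^2\le1/r\}$ satisfies Assumption \ref{as:est}. Indeed, Bernstein's inequality, applied on a finite net and to the truncated envelope, bounds the probability in question by $C\exp(-cn\sqrt r)$. In case (a) this is the ordinary extremum estimator.
\item Inverting the test gives confidence sets whose coverage lies within $Ce_n$ of $1-\alpha$ at every $P\in\cP$. Running the test at nominal level $\alpha-Ce_n$, when this is positive, makes it valid in finite samples. Its null rejection probability is then everywhere at least $\alpha-2Ce_n$.
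\item In case (a) the proof gives more. For every $P\in\cP$, null or not, the law of $Q_n$ is within $Ce^{-cn}$ of a known law that depends on $P$ only through $\mu_n(P)$.
\item Three derivatives of the score and slightly more than seven moments already give a level error of order $n^{-2}(\log n)^{-3}$. This is below the Bartlett rate, and it holds for lattice distributions.
\item Theorem \ref{thm:lower} shows that exact similarity is in general incompatible with \eqref{eq:equiv}, even for an analytic criterion and a linear hypothesis. We do not identify the best constant in the exponent, and we do not claim that the rate in case (b) is sharp.
\end{enumerate}
\end{remark}

\section{Applications to binary choice, robust and survival regression}\label{sec:app}

In each example the regressors are bounded, $\Theta$ is compact, and $\cP$ satisfies Assumption \ref{as:reg}. The model need not be correctly specified.

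\paragraph*{Logit and probit.} The link functions are holomorphic and avoid the values $0$ and $1$ near any compact real interval, so Assumption \ref{as:smooth}(a) holds for analytic $\psi$. The criteria are concave with bounded third derivatives, so Assumption \ref{as:reg} gives the separation needed in Remark \ref{rem}(1). The level error is $O(e^{-cn})$. This covers coefficients, their ratios when the denominator is bounded away from zero, and marginal effects at a given regressor value.

\paragraph*{Cauchy and Student regression.} Fix the degrees of freedom and keep the scale away from zero. The score is then bounded and analytic uniformly in the outcome. If the population maximum is uniformly well separated, the level error is $O(e^{-cn})$ with no moment condition on the outcome.

\paragraph*{Weibull regression.} Dufour and Tuvaandorj (2025) consider a Weibull model for a duration $t$ under the shape constraint $\eta\ge1$. Up to a term free of the parameters, its log-likelihood is
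\[
\ell=\log\eta+\eta\log t+x'\beta-t^\eta e^{x'\beta}.
\]
This is concave in $(\eta,\beta)$. Its score has the envelope $A=C(1+|\log t|)(1+t^K)$ on a complex neighborhood of $\Theta$, for some $K$. Hence Assumptions \ref{as:smooth}(b) and \ref{as:est} hold for analytic $\psi$ whenever $\sup_{\cP}E_P\exp(t^\varepsilon+|\log t|^\varepsilon)<\infty$ for some $\varepsilon>0$. The Weibull laws themselves meet this condition. The level error is $O(\exp\{-cn^{a/(a+4)}\})$ for some $a>0$, including at and near the boundary $\eta=1$.

\section{Conclusion}\label{sec:concl}

For criteria with bounded analytic scores, the chi-square approximation to a $C(\alpha)$-type test can be made exponentially accurate at no first-order cost in power. For scores with $s$ derivatives, the optimal worst-case level error has order $n^{1-s}(\log n)^{-s}$.

These results concern attainable rates. The tuning sequences were chosen to keep the proofs short, the added noise vanishes slowly, and we make no claim about performance in small samples. As in Dufour and Tuvaandorj (2025), the population score must vanish at the pseudo-true value, also on the boundary. Dependent data, including their ARCH and two-way error components examples, are not covered.

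\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abramovitch, L. and K. Singh (1985). Edgeworth corrected pivotal statistics and the bootstrap. \emph{Ann. Statist.} 13, 116--132.

Barber, R. F. and L. Janson (2022). Testing goodness-of-fit and conditional independence with approximate co-sufficient sampling. \emph{Ann. Statist.} 50, 2514--2544.

Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. \emph{J. Amer. Statist. Assoc.} 83, 687--697.

Bonhomme, S., K. Jochmans, W. K. Newey and M. Weidner (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Bonhomme, S., K. Jochmans and M. Weidner (2024). A Neyman-orthogonalization approach to the incidental parameter problem in likelihood models. arXiv:2412.10304.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

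Calonico, S., M. D. Cattaneo and M. H. Farrell (2022). Coverage error optimal confidence intervals for local polynomial regression. \emph{Bernoulli} 28, 2998--3022.

DiCiccio, T., P. Hall and J. Romano (1991). Empirical likelihood is Bartlett-correctable. \emph{Ann. Statist.} 19, 1053--1061.

Dufour, J.-M. (2006). Monte Carlo tests with nuisance parameters. \emph{J. Econometrics} 133, 443--477.

Dufour, J.-M. and P. Tuvaandorj (2025). Mixed LR-$C(\alpha)$-type tests for irregular hypotheses, general criterion functions and misspecified models. arXiv:2510.17070.

Hall, P. and B.-Y. Jing (1995). Uniform coverage bounds for confidence intervals and Berry--Esseen theorems for Edgeworth expansion. \emph{Ann. Statist.} 23, 363--375.

Hall, P. and M. A. Martin (1988). On bootstrap resampling and iteration. \emph{Biometrika} 75, 661--671.

Halmos, P. R. (1946). The theory of unbiased estimation. \emph{Ann. Math. Statist.} 17, 34--43.

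Jiao, J. and Y. Han (2020). Bias correction with jackknife, bootstrap, and Taylor series. \emph{IEEE Trans. Inform. Theory} 66, 4392--4418.

Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. \emph{Ann. Statist.} 50, 2386--2415.

Lawley, D. N. (1956). A general method for approximating to the distribution of likelihood ratio criteria. \emph{Biometrika} 43, 295--303.

Ledoux, M. and M. Talagrand (1991). \emph{Probability in Banach Spaces}. Springer.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Linnik, Yu. V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.

McCormack, A. (2025). On the existence of unbiased hypothesis tests: an algebraic approach. arXiv:2506.08259.

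McLeish, D. L. (1974). Dependent central limit theorems and invariance principles. \emph{Ann. Probab.} 2, 620--628.

Nacu, \c{S}. and Y. Peres (2005). Fast simulation of new coins from old. \emph{Ann. Appl. Probab.} 15, 93--115.

Neyman, J. (1959). Optimal asymptotic tests of composite statistical hypotheses. In U. Grenander (ed.), \emph{Probability and Statistics}, 213--234. Wiley.

Romano, J. P. and M. Wolf (2000). Finite sample nonparametric inference and large sample efficiency. \emph{Ann. Statist.} 28, 756--778.

Stefanski, L. A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. \emph{Ann. Math. Statist.} 29, 1028--1045.

Zhang, Z., A. Ramdas and R. Wang (2024). On the existence of powerful p-values and e-values for composite hypotheses. \emph{Ann. Statist.} 52; arXiv:2305.16539.

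\endgroup

\appendix
\section{Proofs}

In the lemmas, $c$ and $C$ are positive constants that depend only on $\Theta$, $\psi$, the dimensions and the bounds in the assumptions. They do not depend on $n$, $P$, $\psi_0$ or $M$. All statements are for large $n$, and the threshold may depend on $M$.

In case (c), $\log\lambda\ge\frac12\log n$ for large $n$, so
\[
nr^2\ge\frac{(s-2)^2M^2}{64}\log n .
\]
We fix $M$ so large that each of the finitely many bounds $e^{-cnr^2}$ below is at most $n^{-s}$. In cases (a) and (b), $e^{-cnr^2}$ has the form $e_n$. In all cases $T=o(\sqrt n\,r)$ and $e^{CT^2}=n^{o(1)}$. We take $A_0=2\sup_{\cP}E_PA^4$.

\subsection*{Auxiliary lemmas}

\begin{lemma}[Regularization]\label{lem:reg}
The functions in \eqref{eq:bar} have the following properties.
\begin{enumerate}[label=(\roman*)]
\item Both $\bar g(x,\cdot)$ and $\bar\psi$ are holomorphic on $U$ and real on $\mathcal O$. Their derivatives of orders $0,1,2$ are bounded on $U$ by $C\bar A(x)$ and $C$, respectively.
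\item Let $b_n$ equal $0$, $e^{-nr^2/2}$ and $\lambda^{-s}$ in cases (a), (b) and (c). For each $P\in\cP$ there is a real $\bar\theta_P$ with $E_P\bar g(X,\bar\theta_P)=0$ and
\[
|\bar\theta_P-\theta_P|+|\bar\psi(\bar\theta_P)-\psi(\theta_P)|\le Cb_n .
\]
Uniformly in $P$, the regularized versions of $H_P$, $I_P$ and $\dot\psi(\theta_P)$ differ from the originals by $o(1)$, and $E_P|\bar g(X,\bar\theta_P)-g(X,\theta_P)|^2\to0$.
\end{enumerate}
\end{lemma}

\begin{proof}
In cases (a) and (b), part (i) follows from Cauchy's estimates. For case (c) we use Bernstein's inequality for band-limited functions. A function bounded by $B$ on $\R^d$, with spectrum in the ball of radius $\sigma$, is entire, and its partial derivatives of order $l$ are bounded by $B\sigma^le^{\sigma|\mathrm{Im}\,\theta|}$. Since $(\log u)/u$ decreases for $u\ge e$, we have $e^{2^{k+1}r}\le C2^{k(s-2)/2}$ whenever $2^k\le\lambda$. The derivatives in (i) are thus at most $C\bar A(x)\sum_k2^{-k(s-2)/2}$, and similarly for $\bar\psi$.

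For (ii), the moment conditions give $E_P[A\one\{A^2>1/r\}]\le Cb_n$. In case (b) this uses $r^{-a/2}=nr^2$. In case (c) it uses $r^{(p-1)/2}=o(\lambda^{-s})$. In case (c), the operator $\mathcal S$ changes $g(x,\cdot)$ on $\R^d$ by at most $CA(x)\lambda^{-s}$, and its derivative by at most $CA(x)\lambda^{1-s}$. The same holds for $\psi$ without the factor $A(x)$.

Hence $E_P\bar g(X,\cdot)$ has value $O(b_n)$ and derivative $-H_P+o(1)$ at $\theta_P$. Its second derivatives are bounded, so the contraction mapping theorem gives $\bar\theta_P$. The remaining claims follow from the same bounds and the uniform integrability of $A^2$.
\end{proof}

Let $\mathcal B$ be the complex Banach space of pairs $m=(m_1,m_2)$ of holomorphic functions on $U$, with values in $\C^d$ and $\C^{d\times d}$, and with finite norm
\[
\|m\|=\sup_U\big(|m_1|+|\partial m_1|+|m_2|\big).
\]
Put $\Phi_j=(\bar g(X_j,\cdot),\,\bar g(X_j,\cdot)\bar g(X_j,\cdot)')$. The set $U$ is a finite union of bounded convex sets. On each of them, the three functions entering $\|\Phi_j\|$ are bounded and Lipschitz with constant $C\bar A(X_j)^2\le C/r$. So for each $n$, $\Phi_j$ takes values in a compact subset of $\mathcal B$ and is Bochner integrable. Define
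\[
m_P=E_P\Phi_1,\qquad\hat m=\frac1n\sum_j\Phi_j,\qquad W_0=\frac1n\sum_jw_j(\Phi_j-\hat m),\qquad W=\frac n\Gamma W_0 .
\]
Then $\hat m=(S_n,I_n)$, $\hat m+W=(S^*,I^*)$ and $\cG=\{\|W\|\le\rho/4\}$.

\begin{lemma}[Concentration]\label{lem:conc}~
\begin{enumerate}[label=(\roman*)]
\item For integers $1\le k\le nr^2$, we have $\{E_PE^*(\|\hat m-m_P\|+\|W\|)^k\}^{1/k}\le C\sqrt{k/n}$.
\item For every regular sample, $P^*(\sqrt n\|W_0\|>u)\le Ce^{-cu^2}$ for all $u\ge0$. The same bound holds for $W$ when $u\le\sqrt n$.
\item $P(n^{-1}\sum_j\bar A(X_j)^4>A_0)\le e^{-cnr^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\xi_j$ be either $\Phi_j-m_P$ or $(w_j-1)(\Phi_j-m_P)$. These elements are independent and centered, with $\|\xi_j\|\le C/r$. Their norms and Lipschitz constants have bounded second moments. Symmetrization and Dudley's entropy bound give $E\|\sum_j\xi_j\|\le C\sqrt n$.

The variable $\|\sum_j\xi_j\|-E\|\sum_j\xi_j\|$ is a sum of $n$ martingale differences that are bounded by $C/r$ and have conditional variances at most $C$ (Ledoux and Talagrand, 1991, Lemma 6.16). By Bernstein's inequality, its $L^k$ norm is at most $C(\sqrt{nk}+k/r)\le C\sqrt{nk}$. Now
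\[
W_0=\frac1n\sum_j(w_j-1)(\Phi_j-m_P)-(\bar w-1)(\hat m-m_P),\qquad|\bar w-1|\le3 .
\]
Since $\Gamma$ is independent of $W_0$ and $E^*(n/\Gamma)^k=n^k/(n)_k\le e^k$, part (i) follows.

For (ii), write $W_0=n^{-1}\sum_j(w_j-1)(\Phi_j-\hat m)$ and use $n^{-1}\sum_j\bar A(X_j)^4\le A_0$. The entropy bound gives $E^*\|W_0\|\le C/\sqrt n$, and the bounded differences inequality gives the tail. The claim for $W$ follows from $P^*(\Gamma<n/2)\le e^{-cn}$.

Part (iii) is Bernstein's inequality for variables with values in $[0,r^{-2}]$ and mean at most $A_0/2$.
\end{proof}

Call $(m,\theta_0)$ a \emph{regular pair} if it is $(m_P,\bar\theta_P)$ for some $P\in\cP$, or $(\hat m,\check\theta)$ for some regular sample. We will take $\delta_0\le\delta/8$, so in both cases $\theta_0\in\Theta^{\delta/8}$. Let $H=-\partial m_1(\theta_0)$, let $\Psi$ be the Jacobian of $\bar\psi$ at $\theta_0$, and let $\Sigma=\Psi H^{-1}m_2(\theta_0)(H^{-1})'\Psi'$.

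\begin{lemma}[The studentized functional]\label{lem:ift}
Let $\rho=c_0r$, with $c_0>0$ a sufficiently small constant. For every regular pair and every $\|v\|<\rho$, the function $m_1+v_1$ has a unique zero $\theta(v)$ in a complex ball of radius $cr$ about $\theta_0$. It satisfies $|\theta(v)-\theta_0|\le C\|v\|$.

Let $\Sigma(v)$ be the sandwich matrix of $m+v$ at $\theta(v)$, and put
\[
f(m+v)=\Sigma(v)^{-1/2}\{\bar\psi(\theta(v))-\psi_0\},\qquad\dot fv=\Sigma^{-1/2}\Psi H^{-1}v_1(\theta_0).
\]
Then $f$ is holomorphic on the ball of radius $\rho$ about $m$, the value $f(m)$ is real, and
\begin{align}
|f(m+v)-f(m)|&\le C\|v\|,\label{eq:lip}\\
|f(m+v)-f(m)-\dot fv|&\le C\|v\|\big(\|v\|+|f(m)|\big).\label{eq:lin}
\end{align}
\end{lemma}

\begin{proof}
On the ball $|\theta-\theta_0|\le cr$, the map $\theta\mapsto\theta+H^{-1}(m_1+v_1)(\theta)$ has derivative of norm at most $C(cr+\|v\|)\le1/2$. It moves $\theta_0$ by at most $C\|v\|$. For small $c_0$ it is therefore a contraction of this ball. Its iterates are holomorphic in $v$ and converge uniformly, and
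\[
\theta(v)-\theta_0=H^{-1}v_1(\theta_0)+O(\|v\|^2).
\]
The functions $\partial m_1$, $m_2$ and $\partial\bar\psi$ are Lipschitz near $\theta_0$ with constant $C$, so $\Sigma(v)=\Sigma+O(\|v\|)$. The matrix $\Sigma$ lies in a fixed compact set of positive definite matrices. On a complex neighborhood of this set, the principal inverse square root is holomorphic and Lipschitz. Both bounds now follow from
\[
f(m+v)-f(m)=\Sigma(v)^{-1/2}\{\bar\psi(\theta(v))-\bar\psi(\theta_0)\}+\{\Sigma(v)^{-1/2}-\Sigma^{-1/2}\}\Sigma^{1/2}f(m)
\]
and $|f(m)|\le C$.
\end{proof}

Write $f_P$ for the function attached to $(m_P,\bar\theta_P)$, and let $\cE=\{\|\hat m-m_P\|\le\rho/4\}$. We choose $\delta_0$ small, and then $c_0$ smaller if necessary, so that the following holds.

\begin{lemma}[Selection of the root]\label{lem:root}
Suppose that $\cE$ occurs, that $|\hat\theta-\theta_P|\le\delta_0/4$, and that $n^{-1}\sum_j\bar A(X_j)^4\le A_0$. Then the sample is regular and $R_n=\sqrt nf_P(\hat m)$. On $\cG$, also $R^*=\sqrt nf_P(\hat m+W)$.
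\end{lemma}

\begin{proof}
By Lemma \ref{lem:reg}, the singular values of the three regularized population matrices are at least $\kappa/2$, and $|\bar\theta_P-\theta_P|\le\delta_0/4$. On the real ball of radius $2\delta_0$ about $\bar\theta_P$, the corresponding sample matrices differ from them by at most $C\delta_0+\rho\le\kappa/4$. In particular, $S_n$ is injective on this ball, which contains the ball of radius $\delta_0$ about $\hat\theta$.

Apply Lemma \ref{lem:ift} with $v=\hat m-m_P$. The iterates are real, so we obtain a real zero of $S_n$ within $C\rho\le\delta_0/4$ of $\bar\theta_P$. This zero is $\check\theta$, and the sample is regular.

By local uniqueness of zeros, the function attached to $(\hat m,\check\theta)$ agrees with $f_P$ near $\hat m$. By the identity theorem, the two agree on the intersection of their balls. On $\cG$ this intersection contains $\hat m+W$.
\end{proof}

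\begin{lemma}[Exponentially small bias]\label{lem:bias}~
\begin{enumerate}[label=(\roman*)]
\item Every continuous polynomial $F$ on $\mathcal B$ of degree at most $n$ satisfies
\[
E_PE^*F(\hat m+W)=F(m_P).
\]
\item If $F$ is holomorphic and $|F|\le B$ on the ball of radius $\rho$ about $m_P$, then
\[
\big|E_PE^*[F(\hat m+W)\one_{\cE\cap\cG}]-F(m_P)\big|\le CBe^{-cnr^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For any center $m$, write $F(m+v)=\sum_{k\le n}F_k(v,\dots,v)$ with symmetric $k$-linear forms $F_k$. Define
\[
F^\sharp(y_1,\dots,y_n)=\sum_{k\le n}\frac1{(n)_k}\sum_{j_1,\dots,j_k\ \text{distinct}}F_k(y_{j_1}-m,\dots,y_{j_k}-m).
\]
This function is symmetric and affine in each argument, and it equals $F$ on the diagonal. By polarization there is only one such function. So $F^\sharp$ does not depend on the center $m$.

Take $m=\hat m$ and expand $F_k(W,\dots,W)$. By \eqref{eq:weights}, a term with a repeated index has $E^*$-mean zero, and a term with distinct indices receives the factor $1/(n)_k$. Hence
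\[
E^*F(\hat m+W)=F^\sharp(\Phi_1,\dots,\Phi_n).
\]
By independence, the expectation of the right side is $F^\sharp(m_P,\dots,m_P)=F(m_P)$.

(ii) Let $J=\lfloor\varepsilon nr^2\rfloor$ with $\varepsilon\le1/2$, and let $F^J$ be the Taylor polynomial of $F$ at $m_P$ of degree $J$. By Cauchy's estimate, the Taylor term of degree $k$ is at most $B(\|v\|/\rho)^k$ in modulus. Therefore
\begin{align*}
|(F-F^J)(m_P+v)|&\le B2^{-J}&&\text{if }\|v\|\le\rho/2,\\
|F^J(m_P+v)|&\le B(1+\|v\|/\rho)^J&&\text{for all }v.
\end{align*}
Take $v=\hat m-m_P+W$. On $\cE\cap\cG$ we have $\|v\|\le\rho/2$.

Apply Markov's inequality to Lemma \ref{lem:conc}(i), with $k$ a small multiple of $nr^2$. This shows that the complement of $\cE\cap\cG$ has probability at most $Ce^{-c_1nr^2}$, where $c_1>0$ does not depend on $\varepsilon$. The same lemma shows that the $L^{2J}$ norm of $1+\|v\|/\rho$ is at most $1+C\sqrt\varepsilon$, which is at most $2$ for small $\varepsilon$.

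By part (i) for $F^J$ and the Cauchy--Schwarz inequality, the bias is at most
\[
B2^{-J}+CB\,2^Je^{-c_1nr^2/2}.
\]
Taking $\varepsilon\le c_1/4$ proves the claim.
\end{proof}

The next lemma shows that removing the bias costs almost no positivity. It holds for every regular sample, and so adds nothing to the exceptional probability.

\begin{lemma}[Positivity]\label{lem:pos}
For every regular sample, the function defined by \eqref{eq:pn} satisfies
\[
\sup_{z\in\mathbb B}|p_n(z)-K_T(z-R_n)|\le n^{-1/5}.
\]
Consequently, $\Pi[p_n]$ is a probability measure.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:ift} at $(\hat m,\check\theta)$. Put $D=R^*-R_n$ and $\Lambda(t)=e^{-|t|^2/2}E^*[e^{\ii t'D}\one_{\cG}]$. Then
\begin{equation}\label{eq:diff}
p_n(z)-K_T(z-R_n)=\mathrm{Re}\ \frac1{(2\pi)^q}\int k_T(t)\{\Lambda(t)-1\}e^{\ii t'(R_n-z)}\,dt .
\end{equation}
By \eqref{eq:lip}, $|D|\le C\sqrt n\|W\|$ on $\cG$. By Lemma \ref{lem:conc}(ii), $\sqrt n\|W\|\one_{\cG}$ is sub-Gaussian. Hence $|\Lambda|+|\nabla\Lambda|\le e^{CT^2}$ on $[-T,T]^q$.

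\emph{Case 1: $|R_n|>n^{1/4}$.} For $z\in\mathbb B$, some coordinate of $R_n-z$ has modulus at least $cn^{1/4}$. The function $k_T$ is Lipschitz and vanishes on the boundary of the cube. One integration by parts in that coordinate bounds \eqref{eq:diff} by $e^{CT^2}n^{-1/4}$.

\emph{Case 2: $|R_n|\le n^{1/4}$.} Put $\gamma_j=\dot f(\Phi_j-\hat m)\in\R^q$. Since $S_n(\check\theta)=0$, the vectors $\gamma_j$ have sample mean zero and identity sample covariance matrix. Regularity gives $n^{-1}\sum_j|\gamma_j|^4\le C$. Let
\[
V=\sqrt n\,\dot fW_0=n^{-1/2}\sum_jw_j\gamma_j .
\]
By \eqref{eq:weights}, $E^*e^{\zeta w_j}=1+\zeta$ for all $\zeta\in\C$. Thus, for $t$ in the cube,
\begin{equation}\label{eq:product}
E^*e^{\ii t'V}=\prod_j\Big(1+\frac{\ii t'\gamma_j}{\sqrt n}\Big)=\exp\big\{|t|^2/2+O(T^3n^{-1/2})\big\}.
\end{equation}
On $\cG$, the bound \eqref{eq:lin} and $|f(\hat m)|\le n^{-1/4}$ give
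\[
|D-V|\le Cn^{-1/4}(1+\sqrt n\|W\|)^2+C|\Gamma/n-1|\sqrt n\|W\|.
\]
So $E^*[|D-V|^2\one_{\cG}]\le Cn^{-1/2}$. By Lemma \ref{lem:conc}(ii), $V$ is sub-Gaussian and $P^*(\cG^c)\le Ce^{-cnr^2}$. Also,
\[
|e^{\ii t'D}-e^{\ii t'V}|\le|t||D-V|e^{|t|(|D|+|V|)}.
\]
The Cauchy--Schwarz inequality now yields
\[
\big|E^*[e^{\ii t'D}\one_{\cG}]-E^*e^{\ii t'V}\big|\le e^{CT^2}\big(n^{-1/4}+e^{-cnr^2}\big).
\]
Together with \eqref{eq:product}, this gives $|\Lambda-1|\le e^{CT^2}n^{-1/4}$ on the cube.

In both cases \eqref{eq:diff} is at most $n^{-1/4+o(1)}$ in modulus, which proves the bound. Finally, $\mathrm{vol}(\mathbb B)\,n^{-1/5}\le\nu$ for large $n$. Since $K_T$ is a probability density, the density of $\Pi[p_n]$ on $\mathbb B$ is nonnegative and has integral at most one.
\end{proof}

\subsection*{Theorem \ref{thm:upper}}

(i) Fix $P\in\cP$ and put $\bar\mu=\sqrt nf_P(m_P)$. For $t\in[-T,T]^q$, define
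\[
F_t(m)=\exp\{\ii\sqrt n\,t'f_P(m)-|t|^2/2\}.
\]
Since $f_P(m_P)$ is real, \eqref{eq:lip} gives $|F_t|\le B:=e^{CT\sqrt n\,r}$ on the ball of radius $\rho$ about $m_P$. Let
\[
\tilde p_n(z)=\mathrm{Re}\ \frac1{(2\pi)^q}\int k_T(t)e^{-\ii t'z}E^*[F_t(\hat m+W)\one_{\cE\cap\cG}]\,dt .
\]
The function $t\mapsto k_T(t)F_t(m_P)$ is the characteristic function of $h_n(\cdot-\bar\mu)$. By Lemma \ref{lem:bias}(ii),
\[
|E_P\tilde p_n(z)-h_n(z-\bar\mu)|\le CT^qBe^{-cnr^2}.
\]
By Lemmas \ref{lem:root} and \ref{lem:pos}, $p_n=\tilde p_n$ under the conditions of Lemma \ref{lem:root}. By Lemma \ref{lem:conc} and Assumption \ref{as:est}, these conditions fail with probability $O(e^{-cnr^2}+e_n/n)$. By \eqref{eq:lip}, both $|p_n|$ and $|\tilde p_n|$ are at most $CT^qB$ for every sample. The law of $Y$ is $\Pi[E_Pp_n]$, so
\begin{equation}\label{eq:shift}
\TV\big(\mathrm{law}_P(Y),\ \Pi[h_n(\cdot-\bar\mu)]\big)\le CT^{2q}B\big(e^{-cnr^2}+e_n/n\big).
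\end{equation}
In cases (a) and (b), $T^{2q}B=e^{o(nr^2)}$, so the right side is $O(e_n)$ after decreasing $c$ in \eqref{eq:en}. In case (c), $T^{2q}B=n^{o(1)}$, so the right side is at most $n^{-s+o(1)}=o(e_n)$. In case (a) we have $\bar\mu=\mu_n(P)$, and \eqref{eq:shift} proves Remark \ref{rem}(3).

If $Y\sim\Pi[h_n]$, then $Q_n$ is exactly $\chi^2_q$. Since $h_n$ is even, $Z_n$ is then exactly $N(0,1)$ when $q=1$. The first and second derivatives of $h_n$ have $L^1$ norms bounded by those of the normal density. Hence
\[
\int|h_n(z-\bar\mu)-h_n(z)|\,dz\le C|\bar\mu|,\qquad
\int\Big|\frac{h_n(z-\bar\mu)+h_n(z+\bar\mu)}2-h_n(z)\Big|\,dz\le C|\bar\mu|^2 .
\]
The law of $|Y|$ under $\Pi[p]$ depends only on the even part of $p$. So the total variation error is $O(e_n+|\bar\mu|^2)$ for $Q_n$, and $O(e_n+|\bar\mu|)$ for $Z_n$.

For $P\in\cP_0$, Lemma \ref{lem:reg} gives $|\bar\mu|^2\le Cnb_n^2$. This is zero in case (a) and $O(e_n)$ in case (b). In case (c) it equals $CM^{2s}e_n$. This proves (i) for large $n$, and enlarging $C$ covers the remaining $n$.

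(ii) and (iii). With probability tending to one, the sample is regular and $R_n=\sqrt nf_{P_n}(\hat m)$. Also $\|\hat m-m_{P_n}\|=O_{P_n}(n^{-1/2})$. Lemma \ref{lem:reg} and $\sqrt n\,b_n\to0$ give
\[
|\bar\mu-\mu_n(P_n)|=o(1+|\mu_n(P_n)|).
\]
If $\mu_n(P_n)$ is bounded, then \eqref{eq:lin} and Lemma \ref{lem:reg} give
\[
R_n=\bar\mu+\sqrt n\,\dot f(\hat m-m_{P_n})+o_{P_n}(1)=\mu_n(P_n)+G_n(P_n)+o_{P_n}(1).
\]
If $|\mu_n(P_n)|\to\infty$, then \eqref{eq:lip} gives $|R_n|\to\infty$ in probability.

Let $\xi$ have density $K_1$. By Lemma \ref{lem:pos}, the conditional law of $Y$ is within $C\nu$ in total variation of the law of $R_n+\xi/T$, with values outside $\mathbb B$ sent to $\infty$. Hence $Y-R_n\to0$ in probability in the first case, and $|Y|\to\infty$ in probability in the second.

Finally, $\Pi[h_n]$ converges weakly to the standard normal law on $\R^q$. So the monotone transformation in Step 5 converges to $y\mapsto y^2$, uniformly on bounded sets. Parts (ii) and (iii) follow. \qed

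\subsection*{Theorem \ref{thm:lower}}

\emph{Step 1: an oscillating family of null laws.} In case (A) let $N=3n+1$. In case (C) let $N$ be the smallest power of two above $M_1\sqrt{n\log n}$, where $M_1$ is a large constant chosen below. Under $P_{\tau,b}$, the two coordinates of $X$ are independent, with densities
\[
\frac{1+\frac14\cos(x-\tau)}{2\pi}\qquad\text{and}\qquad\frac{1+\frac14\cos(x-\tau)+\frac14\cos Nx+b\sin(x-\tau)}{2\pi}.
\]
Since $\omega_1=1$, the population criterion is
\[
\tfrac18\cos(\theta_1-\tau)+\tfrac18\cos(\theta_2-\tau)+\frac b2\sin(\theta_2-\tau)+\frac{\omega_N}{8N}\cos N\theta_2 .
\]
Put $b(\tau)=\frac14\omega_N\sin N\tau$. For $b=b(\tau)$, the sum of the last two terms has zero derivative at $\theta_2=\tau$, and its second derivative is uniformly $O(N\omega_N)=o(1)$. Moreover, $1-\cos y\ge cy^2$ for $|y|\le6$, and both densities are bounded away from zero. Hence, for small $\kappa$, large $n$ and all $|\tau|\le3$,
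\[
P_{\tau,b(\tau)}\in\cP_0,\quad\text{with pseudo-true value }(\tau,\tau).
\]
Let $u=\sqrt n\,\omega_N/4$. Then $u\to0$, and $u^2$ has exact order $\underline e_n$.

\emph{Step 2: power functions cannot oscillate that fast.} Expand the power function as a polynomial in $b$:
\[
\beta(\tau,b)=E_{P_{\tau,b}}\phi_n=\sum_{k=0}^n\beta_k(\tau)(\sqrt n\,b)^k .
\]
Each $\beta_k$ is a trigonometric polynomial of degree at most $2n$.

Now let $\tau$ and $b$ be complex, with $y=|\mathrm{Im}\,\tau|\le1$ and $|b|\le n^{-1/2}$. For each of the two densities, the real part integrates to one and is at least $1/(8\pi)$ for large $n$. The imaginary part is $O(y+|b|)$. Since $|\zeta|\le\mathrm{Re}\,\zeta+(\mathrm{Im}\,\zeta)^2/(2\,\mathrm{Re}\,\zeta)$ when $\mathrm{Re}\,\zeta>0$, each density has $L^1$ norm at most $1+C(y^2+1/n)$. Thus $|\beta(\tau,b)|\le Ce^{Cny^2}$. Cauchy's estimate in $b$ gives
\begin{equation}\label{eq:betak}
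|\beta_k(\tau)|\le Ce^{Cny^2}\qquad\text{for all }k .
\end{equation}

Let $\varpi$ be the probability density on $(-\pi,\pi]$ proportional to $\cos^{2n}(\tau/2)$. It is a trigonometric polynomial of degree $n$, and $|\varpi(\tau)|\le C\sqrt n\,e^{ny^2/4}$. Since $\cos(3/2)<1/14$, its mass outside $[-3,3]$ is at most $C\,196^{-n}$. For integers $|l|\ge N$, we claim that
\begin{equation}\label{eq:fourier}
\Big|\int_{-\pi}^\pi\varpi(\tau)\beta_k(\tau)e^{\ii l\tau}\,d\tau\Big|\le\epsilon_n:=C\sqrt n\,e^{-cN^2/n}\,\one\{N\le3n\}.
\end{equation}
For $|l|>3n$ the integral vanishes. Otherwise, shift the contour to $\mathrm{Im}\,\tau=cl/n$ with $c$ small, and use \eqref{eq:betak} and periodicity. The same bound holds with $\beta_k$ replaced by the constant $\alpha$.

In case (A), $\epsilon_n=0$. In case (C), we choose $M_1$ so that $\epsilon_n=o(u^2)$. In both cases $196^{-n}=o(u^2)$.

\emph{Step 3: the level error controls the curvature of the power.} Let $\Delta=\sup_{\cP_0}|E_P\phi_n-\alpha|$. By Step 1 and \eqref{eq:betak}, for real $|\tau|\le3$,
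\begin{equation}\label{eq:null}
\big|\beta_0(\tau)-\alpha+u\beta_1(\tau)\sin N\tau+u^2\beta_2(\tau)\sin^2N\tau\big|\le\Delta+Cu^3 .
\end{equation}
The left side is bounded for all real $\tau$. Multiply the expression inside the absolute value by $\varpi(\tau)\cos2N\tau$ and integrate over $(-\pi,\pi]$. We have
\[
\sin^2N\tau\,\cos2N\tau=-\tfrac14+\tfrac12\cos2N\tau-\tfrac14\cos4N\tau .
\]
Apart from the constant $-\frac14$, every trigonometric factor that arises has frequency at least $N$. By \eqref{eq:fourier},
\begin{equation}\label{eq:two}
\frac{u^2}4\Big|\int\varpi\beta_2\Big|\le\Delta+o(u^2).
\end{equation}
Multiplying by $\varpi(\tau)\sin N\tau$ instead gives
\begin{equation}\label{eq:one}
\frac u2\Big|\int\varpi\beta_1\Big|\le\Delta+o(u).
\end{equation}

\emph{Step 4: equivalence forces curvature.} The score for $b$ at $P_{\tau,0}$ is
\[
\zeta_j=\frac{\sin(X_j^{(2)}-\tau)}{1+\frac14\cos(X_j^{(2)}-\tau)+\frac14\cos NX_j^{(2)}} .
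\]
It is bounded and centered, and
\[
\beta_1(\tau)=E_{P_{\tau,0}}\Big[\phi_n\,n^{-1/2}\sum_j\zeta_j\Big],\qquad
\beta_2(\tau)=\frac12E_{P_{\tau,0}}\Big[\phi_n\Big\{\Big(n^{-1/2}\sum_j\zeta_j\Big)^2-\frac1n\sum_j\zeta_j^2\Big\}\Big].
\]
Let $|\tau|\le3$ and $P=P_{\tau,b(\tau)}$. The $n$-fold products of $P$ and $P_{\tau,0}$ are within $O(u)$ in total variation. The factors multiplying $\phi_n$ above are bounded in $L^2$. By \eqref{eq:equiv}, we may therefore replace $\phi_n$ by the indicator based on $G_n(P)$, with an error that is $o(1)$ uniformly in $\tau$.

Under $P_{\tau,0}$, the statistic $G_n(P)$ has mean $O(u)$ and variance $1+o(1)$. Also $E_{P_{\tau,0}}[g(X_1,(\tau,\tau))\zeta_1]=(0,\frac12)'$, and $H_P$ is diagonal. The covariance of $G_n(P)$ with $n^{-1/2}\sum_j\zeta_j$ is therefore
\[
\sigma_\tau=\frac{\Sigma_P^{-1/2}}{2(H_P)_{22}}\ge c .
\]
Let $G\sim N(0,1)$. The central limit theorem for bounded triangular arrays and uniform integrability give, uniformly in $|\tau|\le3$,
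\[
\beta_2(\tau)=\tfrac12\sigma_\tau^2\,E\big[(G^2-1)\one\{G^2>\chi^2_{1,1-\alpha}\}\big]+o(1)\ge c .
\]
Hence \eqref{eq:two} yields $\Delta\ge cu^2$. For one-sided tests, the same argument gives
\[
\beta_1(\tau)=\sigma_\tau E[G\,\one\{G>z_{1-\alpha}\}]+o(1)\ge c,
\]
and \eqref{eq:one} yields $\Delta\ge cu$. Since $u^2$ has exact order $\underline e_n$, the theorem follows. \qed

\end{document}
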